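\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Classification aggregation without unanimity:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many individuals sort objects into at least two categories, leaving none empty, and their reports are to be combined into a classification of the same kind. Cailloux, Hervouin, Ozkes and Sanver (2024) prove that, when objects outnumber categories, an independent and citizen sovereign aggregation function copies one individual up to a relabelling of the categories. We give a short, self-contained proof of this theorem. It uses one profile construction and one pivotal individual, and it makes no case distinction. In place of citizen sovereignty, it needs only that no object always receives the same category. One more paragraph recovers Filmus's (2026) description of all independent aggregation functions, again when objects outnumber categories.
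\end{abstract}

\section{Introduction}

\citet{MM16} brought Arrow's impossibility to the aggregation of classifications. In their model, each member of a finite society distributes finitely many objects among given categories so that every category is used, and an aggregation function turns these reports into a collective classification, which must also use every category. The function is independent if the collective category of an object is determined by the reports on that object. With three or more categories, they find that independence and unanimity leave only dictatorships.

\citet{CHOS24} show that unanimity can be weakened to citizen sovereignty, the requirement that each object can end up in each category. Provided that there are at least two categories and more objects than categories, an independent and citizen sovereign function is essentially a dictatorship: it returns the report of one individual after a fixed permutation of the categories. Their result stands to that of Maniquet and Mongin as the theorem of \citet{Wil72} stands to Arrow's.

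We know of two proofs. The original one first establishes unanimity up to a permutation. It then finds a decisive individual for each object and category, and shows that these individuals coincide. \citet{Fil26a} obtains the result from a description of all independent aggregation functions, which rests on a general theory of polymorphisms, Hall's marriage theorem and a counting argument.

Our proof comes from one observation. Call a vector of opinions a mixture of two others if each of its entries is taken from one of them. Under the assumptions of the theorem, a single profile construction shows that all objects are aggregated by the same map, and that this map sends a mixture of two vectors to the outcome of one of them. For such a map, an individual who changes the outcome once determines it always.

Section~\ref{sec:notions} sets up the model. Section~\ref{sec:results} contains the proof and two consequences. Section~\ref{sec:remarks} compares the argument with earlier ones and states its limits.

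\section{Basic notions and notation}\label{sec:notions}

Let $N=\{1,\dots,n\}$ be the set of \emph{individuals}, $P$ a set of $\rho$ \emph{categories} and $X$ a set of $m$ \emph{objects}, where $n\geq 2$ and $m\geq\rho\geq 2$. The set $\mathcal C$ of \emph{classifications} consists of the surjections from $X$ to $P$. A \emph{profile} is an element $\bm c=(c_1,\dots,c_n)$ of $\mathcal C^N$, and it gives each object $x$ the \emph{vector} $\bm c_x=(c_1(x),\dots,c_n(x))\in P^N$. Since $m\geq\rho$, every element of $P^N$ is the vector of $x$ in some profile.

A \emph{classification aggregation function} (CAF) $\alpha$ assigns a classification $\alpha(\bm c)\in\mathcal C$ to each profile. It is \emph{independent} if there are maps $\alpha_x\colon P^N\to P$, its \emph{elementary CAFs}, such that $\alpha(\bm c)(x)=\alpha_x(\bm c_x)$ for all $\bm c$ and $x$. We then call $\alpha_x(u)$ the \emph{outcome} of $x$ under the vector $u$. The object $x$ is \emph{fixed} at $p$ if $\alpha_x$ is constant with value $p$.

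We call $\alpha$ \emph{essentially a dictatorship} if some $d\in N$ and some permutation $\pi$ of $P$ satisfy $\alpha(\bm c)=\pi\circ c_d$ at every profile, and a \emph{dictatorship} if this holds with $\pi$ the identity. We call it \emph{unanimous} if it maps each profile $(c,\dots,c)$ to $c$, and \emph{citizen sovereign} if, for every object $x$, the category $\alpha(\bm c)(x)$ ranges over all of $P$ as $\bm c$ varies. A unanimous CAF is citizen sovereign. Since $\rho\geq2$, an independent and citizen sovereign CAF has no fixed object.

Finally, $u\in P^N$ is a \emph{mixture} of $v,w\in P^N$ if $u_i\in\{v_i,w_i\}$ for every $i\in N$. A map $f\colon P^N\to P$ \emph{respects mixtures} if $f(u)\in\{f(v),f(w)\}$ whenever $u$ is a mixture of $v$ and $w$.

\begin{example}
Take three individuals, objects $x,y,z$ and categories $p,q$. Majority voting does not respect mixtures: $u=(p,p,q)$ is a mixture of $v=(p,q,q)$ and $w=(q,p,q)$, yet only $u$ has a majority for $p$. This failure yields an empty category. Give $v$ to $x$, give $w$ to $y$, and give $z$ the vector $(q,q,p)$ opposite to $u$. Every individual uses both categories, but the majority sends all three objects to $q$.
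\end{example}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $m>\rho\geq 2$ and let $\alpha$ be an independent CAF. If $\alpha$ is citizen sovereign, or more generally if it has no fixed object, then it is essentially a dictatorship.
\end{theorem}

The proof consists of the next two lemmata.

\begin{lemma}\label{lem:mix}
Let $m>\rho\geq 2$ and let $\alpha$ be an independent CAF with no fixed object. Then all its elementary CAFs equal one map $f$, and $f$ respects mixtures.
\end{lemma}

\begin{proof}
Take distinct objects $x,y$ and a vector $u\in P^N$. As $m>\rho$, there is a set $Z$ of $\rho-1$ objects other than $x$ and $y$. Let each individual $i$ put one object of $Z$ in each category other than $u_i$. This determines the outcomes of the $\rho-1$ objects of $Z$, and some category $q$ is not among them. Give each object outside $Z\cup\{x,y\}$ a vector under which its outcome is not $q$, which is possible because no object is fixed.

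Keeping these choices, give $x$ and $y$ any vectors $v$ and $w$ of which $u$ is a mixture.
\[
\begin{array}{ccc}\toprule
\text{objects} & \text{individual } i & \text{outcome}\\ \midrule
x & v_i & \alpha_x(v)\\
y & w_i & \alpha_y(w)\\
Z & \text{all of } P\setminus\{u_i\} & \text{not } q\\
\text{the rest, if any} & \text{as chosen above} & \text{not } q\\ \bottomrule
\end{array}
\]
Individual $i$ uses $u_i$ at $x$ or at $y$, and every other category on $Z$, so this is a profile. Its aggregate must use $q$. Therefore
\begin{equation}\label{eq:key}
q\in\{\alpha_x(v),\alpha_y(w)\}\quad\text{whenever $u$ is a mixture of $v$ and $w$.}
\end{equation}
Now $u$ is a mixture of itself and any vector. Taking $v=u$ and any $w$ with $\alpha_y(w)\neq q$ in \eqref{eq:key} gives $\alpha_x(u)=q$. Symmetrically, $\alpha_y(u)=q$. Since $x$, $y$ and $u$ were arbitrary, all elementary CAFs equal one map $f$, and \eqref{eq:key} reads $f(u)\in\{f(v),f(w)\}$.
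\end{proof}

\begin{lemma}\label{lem:pivot}
If $f\colon P^N\to P$ is not constant and respects mixtures, then there are $d\in N$ and $\pi\colon P\to P$ such that $f(w)=\pi(w_d)$ for all $w\in P^N$.
\end{lemma}

\begin{proof}
Move between two vectors with different values of $f$, one entry at a time. Some step changes the value, say a change of entry $d$ in the vector $a$. Write $a^p$ for $a$ with entry $d$ replaced by $p$, and set $\pi(p)=f(a^p)$. Then $\pi$ is not constant.

Given $w\in P^N$, put $p=w_d$ and pick $r\in P$ with $\pi(r)\neq\pi(p)$. The vector $a^p$ agrees with $w$ at $d$ and with $a^r$ elsewhere, so it is a mixture of $w$ and $a^r$. Hence $\pi(p)\in\{f(w),\pi(r)\}$, which forces $f(w)=\pi(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $f$ of Lemma~\ref{lem:mix} is not constant, as no object is fixed. By Lemma~\ref{lem:pivot}, $\alpha(\bm c)=\pi\circ c_d$ for every profile $\bm c$. Since $\alpha(\bm c)$ is surjective, so is $\pi$, which is thus a permutation of the finite set $P$.
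\end{proof}

As in \citet{CHOS24}, the version with unanimity follows at once.

\begin{corollary}\label{cor:unanimity}
If $m>\rho\geq2$, a CAF that is independent and unanimous is a dictatorship.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies, and unanimity gives $\pi\circ c=c$ for any classification $c$. As $c$ is surjective, $\pi$ is the identity.
\end{proof}

The construction of Lemma~\ref{lem:mix} can be adapted to the independent CAFs that do have a fixed object. This is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:fixed}
Let $m\geq\rho\geq2$. If an independent CAF has a fixed object, then every category has an object fixed at it.
\end{proposition}

\begin{proof}
Let $Q$ be the set of categories at which no object is fixed, and let $k=|Q|$. By assumption $k\leq\rho-1$. Suppose that $k\geq1$. Choose a set $K$ of $\rho-k$ objects, one fixed at each category outside $Q$. Outside $K$, choose an object $x$ and a set $Z$ of $k-1$ further objects.

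Take any $u,v\in P^N$. As $k-1\leq\rho-2$, each individual $i$ can put the objects of $Z$ in distinct categories other than $u_i$ and $v_i$. Some $q\in Q$ is then the outcome of no object of $Z$. No object is fixed at $q$, so we can give each object outside $K\cup Z\cup\{x\}$ a vector under which its outcome is not $q$. Now give $x$ either $u$ or $v$. In both cases each individual uses exactly $k$ categories on $Z\cup\{x\}$, and we obtain a profile by letting her use the other $\rho-k$ on $K$. The outcomes on $K$ lie outside $Q$, so only $x$ can have outcome $q$. Thus $\alpha_x(u)=\alpha_x(v)\in Q$. Since $u$ and $v$ were arbitrary, $x$ is fixed at a category of $Q$, a contradiction.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:fixed} together give the case $m>\rho$ of Theorem~1.14 in \citet{Fil26a}.

\begin{corollary}[\citealp{Fil26a}]\label{cor:all}
If $m>\rho\geq2$, an independent CAF either is essentially a dictatorship or has, for every category, an object fixed at that category.
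\end{corollary}

\section{Concluding remarks}\label{sec:remarks}

Theorem~\ref{thm:main} is due to \citet{CHOS24} under citizen sovereignty, and to \citet{Fil26a} under the weaker assumption that no object is fixed. Our contribution is the proof, and chiefly the use of the mixture property in Lemma~\ref{lem:mix}.

Two of its ingredients are borrowed. Steering spare objects away from a category, so that surjectivity forces the outcome of another object, is a device of \citet{CHOS24}, and it also appears in Lemma~3.2 of \citet{Fil26a}. Locating a pivotal individual by changing one report at a time goes back to proofs of Arrow's theorem by \citet{Bar80}, \citet{Gea05} and \citet{Yu12}, and \citet{CHOS24} brought it to classifications. Lemma~\ref{lem:pivot} can also be seen as a many-valued form of the fact that an ultrafilter on a finite set is principal, on which the proof of \citet{MM16} relies.

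The saving comes from running the construction at an arbitrary vector $u$ and leaving two objects free. The proof of \citet{CHOS24}, in its arXiv version, uses three profile constructions to determine the outcomes of unanimous vectors and two more to find decisive individuals, whom it then matches across categories and across objects. Here statement \eqref{eq:key} gives both the equality of the elementary CAFs and the mixture property, so there is one pivot and nothing to match. The permutation $\pi$ is simply read off from that pivot. \citet{Fil26a} reduces the problem to a single individual through the general results of \citet{Fil25}, which are extended in \citet{Fil26b}. He solves the one-individual problem by Hall's theorem and counting, and uses a separate result for two categories. The argument above needs no outside result and treats all $m>\rho\geq2$ alike.

Like the original theorem, Theorem~\ref{thm:main} does not cover $m=\rho$, where there is no room for $x$, $y$ and $Z$ together. For $m=\rho=2$ its conclusion can fail: with three individuals, majority voting on each object is an independent and unanimous CAF. This exception also qualifies the two-category impossibility of \citet{KR97} in group identification, as \citet{CHOS24} point out. For $m=\rho\geq3$ the conclusion is known to hold by other arguments; see \citet{Fil26a}, who credits this case to \citet{FF14}.

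\end{document}
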